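# Polynomial-Time Discovery of Semi-Markovian Causal Models under P-minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhalama et al. (2019) showed that three weakenings of the Faithfulness assumption keep its inferential power when latent confounders are allowed. They also observed that weakening can shorten the running time of exact, solver-based causal discovery. A fourth and still weaker assumption, P-minimality, was left aside for want of an implementation. We prove that a P-minimal semi-Markovian causal model can be found without a solver, in time polynomial in the number of independence tests. The test results may be arbitrary, and the conditioning sets may form any family closed under subsets. In particular, tests of bounded order give an algorithm polynomial in the number of variables. The same task is NP-hard under each of the three stronger assumptions, already for error-free Gaussian tests of order at most one. Thus, unless P = NP, weakening Faithfulness gives a superpolynomial speed-up while losing nothing when Faithfulness holds.

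## 1 Introduction

Constraint-based causal discovery looks for a causal graph that accounts for the results of conditional independence tests. If the Markov and Faithfulness assumptions hold and the tests make no errors, some graph accounts for all the results. The FCI algorithm then recovers its equivalence class, even in the presence of latent confounders (Spirtes et al., 2000; Zhang, 2008). In practice the results often conflict, and FCI may return a graph that contradicts observed dependencies.

Exact methods resolve such conflicts by optimization, using Answer Set Programming (ASP; Hyttinen et al., 2014) or integer programming (Kook and Mogensen, 2026). Their weakness is running time. Zhalama et al. (2019) studied three weakenings of Faithfulness for semi-Markovian causal models. They proved that all three are *conservative*: whenever some graph satisfies Faithfulness, they select the same graphs as Faithfulness. They also found in simulations that weakening can reduce the time needed to find one solution. This raises the question whether a conservative weakening can remove the combinatorial search altogether.

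A natural candidate is P-minimality (Pearl, 2000; Zhang, 2013). It requires that no rival graph respect the observed dependencies while explaining a proper superset of the independencies. It is implied by each of the three assumptions, and without latent variables it has a learning-theoretic justification (Lin and Zhang, 2020). Zhalama et al. omit it because it was unclear how to encode it in ASP.

For directed acyclic graphs (DAGs), such inclusion-optimal models can be reached by greedy search (Chickering, 2002; Chickering and Meek, 2002). Greedy searches also exist for models with latent variables (Bernstein et al., 2020; Claassen and Bucur, 2022), as does a procedure that deletes an edge only if the graph remains valid (Ramsey et al., 2025). Minimality under edge deletion, however, is weaker than P-minimality, because a better rival may orient many edges differently. To our knowledge, the only methods that guarantee a P-minimal semi-Markovian model on every input are exact searches through the space of graphs.

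In this paper we show that a P-minimal model can be built in one pass through the tests. We also show that each of the three stronger assumptions leads to an NP-hard problem.

Section 2 fixes terminology and Section 3 reviews the assumptions. Section 4 states the results, Section 5 gives the algorithm, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

A *semi-Markovian causal model* (SMCM) on a set $V$ of $n$ variables is a graph with directed and bi-directed edges and no directed cycle. We write $\mathrm{An}_G(W)$ for the ancestors of $W$ in $G$, including $W$. A set is *ancestral* if it contains its ancestors.

An interior vertex of a path is a *collider* if both incident edges have an arrowhead at it. It is *unshielded* if its two neighbours on the path are non-adjacent. A *collider path* is a path whose interior vertices are all colliders; a single edge counts. A path is *m-connecting* given $S$ if its non-colliders are outside $S$ and its colliders are in $\mathrm{An}_G(S)$. If no such path joins $x,y\notin S$, then $S$ *separates* them, and $G$ *entails* the statement $\langle x,y\mid S\rangle$. We write $L\perp_G R\mid S$ if $S$ separates every vertex of $L$ from every vertex of $R$. The set of statements entailed by $G$ is $\mathbf J(G)$. Graphs with the same $\mathbf J$ are *equivalent*.

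To *orient* an undirected graph by a partial order is to put $u\to v$ when $u$ is below $v$, and $u\leftrightarrow v$ when they are incomparable. The resulting graphs are the *ancestral graphs*. Such a graph is *maximal* (a MAG) if every non-adjacent pair is separated by some set. Every MAG is an SMCM, and every SMCM is equivalent to a MAG (Richardson and Spirtes, 2002).

Throughout, $\mathcal C$ is a nonempty family of conditioning sets that is closed under subsets. Examples are all subsets of $V$, and all subsets of size at most $k$. The *tests* are the statements $\langle x,y\mid S\rangle$ with $S\in\mathcal C$, and $N$ is their number. We write $\mathbf J_{\mathcal C}(G)$ for the tests entailed by $G$.

## 3 Faithfulness and its weakenings

Let $\mathbf I$ be the set of tests whose outcome was independence. We assume nothing about $\mathbf I$; it need not come from a distribution. An SMCM $G$ is *Markov* if $\mathbf J_{\mathcal C}(G)\subseteq\mathbf I$. The following are conditions on a Markov SMCM $G$.

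**Faithfulness.** $\mathbf J_{\mathcal C}(G)=\mathbf I$.

**V-adjacency-faithfulness.** Every pair found independent in some test is separated in $G$ by some set in $\mathcal C$.

**V-adjacency-minimality.** No Markov SMCM separates more pairs by sets in $\mathcal C$.

**NoI-minimality.** No Markov SMCM entails a larger number of tests.

**P-minimality.** No Markov SMCM $G'$ has $\mathbf J_{\mathcal C}(G')\supsetneq\mathbf J_{\mathcal C}(G)$.

When $\mathcal C$ contains all sets, the middle three are the assumptions of Zhalama et al. (2019). NoI-minimality is also the "hard dependencies" conflict resolution of Hyttinen et al. (2014).

Each of the first four conditions implies P-minimality. For the two adjacency conditions, the reason is that entailing a proper superset of tests requires separating an additional pair (Lemma 1 and Proposition 3). P-minimality is conservative: if a faithful SMCM exists, every Markov SMCM that is not faithful fails the comparison with it.

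As an example, take three variables that are pairwise independent, with each pair dependent given the third. FCI returns the empty graph, which is not Markov. The P-minimal models are, up to equivalence, the three unshielded colliders.

## 4 The complexity of discovery under weaker assumptions

Our algorithm uses only one property of the Markov condition.

**Definition.** A *criterion* declares some SMCMs *acceptable*, subject to two rules. Complete DAGs are acceptable. If $G$ is acceptable and $\mathbf J(H)\subseteq\mathbf J(G)$, then $H$ is acceptable. An acceptable $H$ is *$\mathcal C$-minimal* if no acceptable $G$ has $\mathbf J_{\mathcal C}(G)\supsetneq\mathbf J_{\mathcal C}(H)$.

Being Markov is a criterion, and its $\mathcal C$-minimal models are the P-minimal ones. Another criterion is that some distribution in a given confidence region satisfies $\mathbf J(G)$.

**Theorem 1.** *For every $\mathcal C$ and every criterion:*

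*(a) The algorithm of Section 5 returns a $\mathcal C$-minimal SMCM. The same graph is $\mathcal C_k$-minimal for every $k$, where $\mathcal C_k=\{S\in\mathcal C:|S|\le k\}$.*

*(b) It consults the criterion at most $N$ times and otherwise takes time $N\,n^{O(1)}$. In particular, it finds a P-minimal SMCM for any test outcomes in time $N^2n^{O(1)}$.*

*(c) Every deterministic algorithm that finds a $\mathcal C$-minimal SMCM for all criteria makes at least $N$ consultations on some criterion.*

For tests of order at most $k$, the total time is $n^{2k+O(1)}$, with no sparsity assumption. The output respects every observed dependency, and no SMCM contradicts only a proper subset of the test results that it contradicts. It therefore agrees with all the results whenever any SMCM does.

The stronger assumptions do not admit such an algorithm.

**Theorem 2.** *Let $\mathcal C$ consist of the sets of size at most one. For each of V-adjacency-faithfulness, V-adjacency-minimality and NoI-minimality, it is NP-hard to find a Markov SMCM satisfying the assumption when one exists. This holds even if $\mathbf I$ lists the true independencies of a regular Gaussian distribution.*

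Theorem 2 is in the tradition of the hardness result for DAGs of Chickering et al. (2004). It shows that the speed-up in Theorem 1 depends on the further weakening.

## 5 Discovery of SMCMs without a solver

A *record* is a set of statements with at most one for each pair. A MAG *realizes* a record if it entails these statements and its non-adjacent pairs are exactly the recorded pairs. A realization is unique up to equivalence. In polynomial time one can find it or determine that none exists (Proposition 3).

Given a MAG $H$, call the MAGs equivalent to it *members*. Let $\preceq$ be the reflexive and transitive closure of the relation "$u\to v$ in some member", and put $D(v)=\{u:u\preceq v\}$. A total order of $V$ is *admissible* if it is a topological order of some member. Every set $W$ has a smallest superset that is ancestral in some member. We denote it by $\mathrm{hull}_H(W)$. It is computable in polynomial time (Lemma 5).

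**Algorithm.** Start with the empty record $\rho$ and a complete DAG $H$. For each $S\in\mathcal C$, in order of nondecreasing size, run the following *stage*.

**S1.** Take an admissible order for $H$ that has $\mathrm{hull}_H(S)$ as an initial segment. Sort it by increasing $|D(v)|$, keeping ties in their existing order. Call the result $\sigma$.

**S2.** For each $y$ that follows all of $S$ in $\sigma$, in that order, run a *row*. Let $U$ be the set of predecessors of $y$. Put $\rho_*=\rho$, $H_*=H$ and $X=\emptyset$. For each $x\in U\setminus S$ adjacent to $y$ in $H_*$, run a *trial*:

1. Let $T=\mathrm{hull}_{H_*}(X\cup\{x,y\}\cup S)$.
2. Link two vertices of $T\setminus(S\cup\{y\})$ if $S$ does not separate them in $H_*$. Let $L$ be the union of the connected components that meet $X\cup\{x\}$. Let $X'$ be the set of vertices of $L$ adjacent to $y$ in $H_*$.
3. If $\rho_*\cup\{\langle x',y\mid S\rangle:x'\in X'\}$ has an acceptable realization, let $\rho$ be this record, let $H$ be its realization, and put $X=X'$.

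After the last stage, return $H$.

The record only grows, and $H$ is always acceptable. A trial may delete several edges, because separating $x$ from $y$ can require separating other vertices from $y$ too. The main step of the proof shows that a trial succeeds whenever an acceptable graph entails both the final record and $\langle x,y\mid S\rangle$.

## 6 Conclusion

We have shown that one conservative weakening of Faithfulness, P-minimality, permits exact discovery of a semi-Markovian model in polynomial time. The three stronger weakenings do not, unless P = NP.

The result concerns finding one model, which is the task timed by Zhalama et al. (2019). When Faithfulness fails there may be many P-minimal models, and we have not shown how to compute the features they share. Nor have we evaluated the algorithm empirically.

Under $\sigma$-separation, every graph with causal loops has the independence model of an SMCM (Forré and Mooij, 2017). The output is therefore minimal among those graphs as well. Under d-separation with loops, the closing example of Zhalama et al. shows that one separating set per pair no longer determines the model. That case remains open.

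## Appendix A: Maximal ancestral graphs

Appendix A collects known facts and two lemmas on adding and deleting edges. Appendix B studies the orders of equivalent MAGs. Appendix C proves the theorems.

Deleting edges from an ancestral graph leaves it ancestral and preserves all its separations. For disjoint sets $L,S,R$, a *bridge* is a collider path from $L$ to $R$ with interior in $S$. A bridge is m-connecting given $S$. The next two propositions are standard consequences of the augmentation criterion (Richardson and Spirtes, 2002, Theorem 3.18).

**Proposition 1.** *Let $G$ be an ancestral graph. If $L\cup S\cup R$ is an ancestral set, then $L\perp_G R\mid S$ if and only if there is no bridge. If $X\perp_G Y\mid S$, then $\mathrm{An}_G(X\cup Y\cup S)$ has a partition $L,S,R$ with $X\subseteq L$, $Y\subseteq R$ and $L\perp_G R\mid S$.*

**Proposition 2.** *If $S$ separates $x$ and $y$, so do $S\cap\mathrm{An}_G(x,y)$ and $\mathrm{An}_G(\{x,y\}\cup S)\setminus\{x,y\}$. If $L\perp_G R\mid S$, then $x\in L$ and $y\in R$ are separated by every $C$ with $S\subseteq C\subseteq(L\cup S\cup R)\setminus\{x,y\}$.*

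**Proposition 3** (Spirtes and Richardson, 1997; Zhang, 2008). *In a MAG, a common neighbour of non-adjacent $a,b$ lies in a given separating set of $a,b$ if and only if it is a non-collider between them. Two MAGs with the same adjacencies and a common separating set for each non-adjacent pair are equivalent. From the adjacencies and these sets, the FCI orientation procedure yields in polynomial time a member of the class, and all pairs $(u,v)$ such that $u\to v$ in some member.*

To decide whether a record is realizable, run this procedure within its time bound and check the output against the record.

**Proposition 4** (Richardson and Spirtes, 2002, Sections 7–8). *For each MAG $G$ there is a regular Gaussian whose independencies are exactly $\mathbf J(G)$. A centred regular Gaussian that satisfies $\mathbf J(M)$, for a MAG $M$, has a representation $\xi=B\xi+\varepsilon$ with $\mathrm{Cov}(\varepsilon)=\Omega$. Here $B_{vu}=0$ unless $u\to v$, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. Conversely, a Gaussian so represented on any ancestral graph satisfies its separations.*

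For a MAG $G$, define the *truncation* $G_{\mathcal C}$ as follows. Join two vertices unless a set in $\mathcal C$ separates them in $G$, and orient by the ancestor relation of $G$. Here we also allow $\mathcal C$ to be empty. For sets of bounded size, the construction and the next lemma go back to Spirtes (2001) and Kocaoglu (2023); see Lee et al. (2025) for other families.

**Lemma 1.** *$G_{\mathcal C}$ is a MAG that contains $G$, has the same ancestor relation, and satisfies $\mathbf J_{\mathcal C}(G_{\mathcal C})=\mathbf J_{\mathcal C}(G)$.*

*Proof.* Containment and the ancestor relation are immediate. It suffices to show that if $S\in\mathcal C$ separates $x,y$ in $G$, it does so in $G_{\mathcal C}$. Maximality then follows.

Take the partition $L,S,R$ of Proposition 1. Let $L^+$ consist of $L$ and every $s\in S$ reached from $L$ by a collider path of $G$ with interior in $S$ and an arrowhead at $s$. Put $R^+=R\cup(S\setminus L^+)$. Call an edge between $L^+$ and $R^+$ *crossing* if it has an arrowhead at each endpoint that lies in $S$. The graph $G$ has no crossing edge, since one would complete a bridge or enlarge $L^+$. Every bridge contains a crossing edge, so it is enough to show that $G_{\mathcal C}$ has none.

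Suppose one joins $u\in L^+$ and $v\in R^+$. Partition $A=\mathrm{An}_G(u,v)$ into
$$L'=(L\cap A)\cup\{u\},\qquad S'=(S\cap A)\setminus\{u,v\},\qquad R'=(R\cap A)\cup\{v\}.$$
If $u\in S$, the arrowhead at $u$ shows that $u$ is not an ancestor of $v$, so $u$ has no child in $A$. The same holds for $v$. A bridge of $G$ for $L',S',R'$ would thus have only arrowheads at its vertices in $S$, and would contain a crossing edge. Hence there is none, and $S'\in\mathcal C$ separates $u,v$ in $G$. This contradicts their adjacency in $G_{\mathcal C}$. ∎

**Lemma 2.** *Let $M,G$ be MAGs with $\mathbf J(M)\subseteq\mathbf J(G)$, and obtain $M'$ from $M$ by deleting edges. Suppose the endpoints $x,y$ of each deleted edge are separated by $\mathrm{An}_M(x,y)\setminus\{x,y\}$ in both $G$ and $M'$. Then $\mathbf J(M')\subseteq\mathbf J(G)$.*

*Proof.* Take a Gaussian whose independencies are $\mathbf J(G)$ and represent it on $M$. By Proposition 4, it suffices to show that the parameters of the deleted edges vanish.

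Consider a deleted edge $x\to y$. The error $\varepsilon_y$ is independent of the proper ancestors of $y$. So $B_{yx}$ is the coefficient of $x$ in the regression of $y$ on these ancestors. It vanishes by the separation in $G$.

For deleted edges $x\leftrightarrow y$, use induction on the size of $A=\mathrm{An}_M(x,y)$. The inverse covariance of $\xi_A$ is
$$(I-B_{AA})^\top\Omega_{AA}^{-1}(I-B_{AA}).$$
Neither $x$ nor $y$ has a child in $A$, so the separation in $G$ gives $(\Omega_{AA}^{-1})_{xy}=0$. Equivalently, with $C=A\setminus\{x,y\}$,
$$\Omega_{xy}=\Omega_{xC}\Omega_{CC}^{-1}\Omega_{Cy}.$$
Every other deleted bi-directed edge within $A$ has a smaller ancestor set, so its parameter is zero. By the separation in $M'$, no bi-directed path of $M'$ joins $x$ to $y$ within $A$. The right-hand side is therefore zero. ∎

## Appendix B: Orders of equivalent MAGs

Fix a class of equivalent MAGs, and let $K$ be their common undirected skeleton. Deciding whether a member has two prescribed arrowheads is NP-hard (Wang and Zhou, 2026). We work with topological orders, which have a simpler structure.

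Put $D(a,b)=D(a)\cup D(b)$. In an orientation of $K$, a *bad path* is a collider path between non-adjacent $a,b$ that lies in $D(a,b)$.

**Lemma 3.** *Let $M$ be $K$ oriented by a partial order contained in $\preceq$. Then $M$ is a member if and only if it has no bad path.*

*Proof.* Let $a,b$ be non-adjacent. Start with the set of their ancestors in one member, and repeatedly close it under ancestors in any member. By Proposition 2, each set obtained separates $a,b$ once these two are removed from it. The process ends at $D(a,b)$. Thus $D(a,b)\setminus\{a,b\}$ separates $a,b$ in every member.

The set $D(a,b)$ is ancestral in $M$. By Proposition 1, $M$ has this separation exactly when no bad path joins $a,b$. Now apply Proposition 3. ∎

For a total order $\sigma$, let $M_\sigma$ be $K$ oriented by the relation "$u\preceq v$ and $u$ precedes $v$". If $\sigma$ is a topological order of a member, every arrowhead of $M_\sigma$ is present in that member. By Lemma 3, therefore, $\sigma$ is admissible if and only if $M_\sigma$ is a member. This can be checked in polynomial time.

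A *precedence rule* $(z,E)$ requires $z$ to precede at least one vertex of $E$.

**Lemma 4.** *An order is admissible if it obeys every precedence rule that all admissible orders obey.*

*Proof.* Let $\sigma$ be inadmissible, and let $v_0,\dots,v_{m+1}$ be a shortest bad path in $M_\sigma$. Call an interior vertex $z$ *loose* if $z\preceq e$ for a neighbour $e$ on the path.

We claim that at most one vertex is loose. Assume $m\ge2$ and let $v_j$ be loose. Starting from $[j-1,j+1]$, we enlarge an interval $[i,l]$ while keeping two properties:

* its inner vertices lie in $D(v_i,v_l)$;
* each inner vertex other than $v_j$ precedes $v_i$ or $v_l$.

Suppose the interval is not the whole path. Then $v_i,v_l$ are adjacent, since otherwise the interval is a shorter bad path. Their edge has a tail at an interior vertex of the whole path, since otherwise it is a shortcut giving a shorter bad path. If $v_i\to v_l$ with $i\ge1$, pass to $[i-1,l]$. All inner vertices are now in $D(v_l)$, and all but possibly $v_j$ precede $v_l$. The other case is symmetric.

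Suppose the last enlargement uses $v_1\to v_{m+1}$. Then $v_m\preceq v_{m+1}$, so the arrowhead at $v_m$ forces $v_m$ to follow $v_{m+1}$. Hence $j=m$, and $v_1$ precedes $v_m$. Otherwise the last enlargement uses $v_m\to v_0$. In that case $j=1$, and $v_m$ precedes $v_1$. The two conclusions exclude each other, which proves the claim.

Vertices that are not loose are colliders on this path in every member. Since members have no bad path, there is exactly one loose vertex $z$, and it is a non-collider in every member. Let $E$ be the set of its neighbours $e$ on the path with $z\preceq e$. Every admissible order obeys $(z,E)$. The order $\sigma$ does not, because $z$ is a collider in $M_\sigma$. ∎

Call a set *convex* if it is ancestral in some member. Equivalently, it is an initial segment of an admissible order. The procedure in part (b) below follows the sink elimination of Dor and Tarsi (1992).

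**Lemma 5.**

*(a) If $T$ is convex and $\tau$ is admissible, some admissible order begins with $T$ listed as in $\tau$.*

*(b) Every $W$ has a smallest convex superset. This set, and an admissible order beginning with it, can be found in polynomial time.*

*(c) Suppose a path in a member has its endpoints in a convex set $T$, and each of its vertices outside $T$ is an unshielded non-collider. Then the path lies in $T$.*

*Proof.* (a) Take an admissible $\sigma$ beginning with $T$, and rearrange $T$ according to $\tau$. Consider a rule $(z,E)$ obeyed by all admissible orders. If $z\notin T$, it holds as in $\sigma$. If $z\in T$ and $E\subseteq T$, it holds as in $\tau$. If $z\in T$ and $E\not\subseteq T$, it holds because $T$ comes first. Apply Lemma 4.

(b) By (a), convex sets are closed under intersection, so the hull exists. To compute it, start with any admissible order and $T=V$. While some $z\in T\setminus W$ can be moved to the end of $T$ without losing admissibility, move it and remove it from $T$.

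Such a $z$ exists whenever $T$ exceeds the hull. Indeed, by (a), some admissible order begins with $T$ and lists the hull first. Let $z$ be its last vertex in $T$. Move $z$ to the end of $T$ in the current order. Then $z$ has the same successors as in that admissible order, and no other vertex loses a successor. Lemma 4 applies.

(c) Take an admissible $\sigma$ beginning with $T$. If the $\sigma$-last vertex of the path were outside $T$, it would be an unshielded collider in $M_\sigma$. But members have the same unshielded colliders. ∎

Call an admissible order *sorted* if $|D(v)|$ is nondecreasing along it. The order $\sigma$ of step S1 is of this kind. It remains topological for the same member, because $u\to v$ implies $D(u)\subseteq D(v)$. In a sorted order,
$$u\preceq v\ \text{ and }\ v\text{ precedes }u\quad\Longrightarrow\quad D(u)=D(v).\tag{1}$$

The next lemma turns vertices into sinks one at a time, a device also used by Chickering (2002) for DAGs.

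**Lemma 6.** *Let $\sigma$ be sorted, and let $U$ be the set of predecessors of a vertex $y$. Let $G_0$ be a member and $A$ an ancestral set of $G_0$ containing $y$. Define an orientation $M(y,A)$ of $K$ as follows:*

* *edges within $U$ are as in $G_0$;*
* *an edge between $u\in U$ and $y$ is $u\to y$ if $u\in A\cap D(y)$, and $u\leftrightarrow y$ otherwise;*
* *all other edges are as in $M_\sigma$.*

*Then $M(y,A)$ is a member. Within $U\cup\{y\}$, each of its arrowheads at a vertex other than $y$ is present in $G_0$.*

*Proof.* The last assertion holds because $u\to y$ in $G_0$ implies $u\in A\cap D(y)$.

The graph $M=M(y,A)$ is oriented by the following partial order, which is contained in $\preceq$. Below $v\in U$ are its proper $G_0$-ancestors in $U$. Below $y$ is $A\cap D(y)\cap U$. Below a later $v$ are its predecessors in $D(v)$. By Lemma 3, it remains to exclude bad paths.

We use downward induction on the position of $y$. Let $G_1=G_0$ if $y$ is last. Otherwise let $G_1=M(y^+,V)$, where $y^+$ is the next vertex. Then $G_1$ is a member that agrees with $G_0$ within $U\cup\{y\}$ and with $M_\sigma$ elsewhere.

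Let $p$ be a shortest bad path of $M$. It is not bad in $G_1$. So $y$ is interior to $p$, and $G_1$ has $y\to c$ for a neighbour $c\in U$ of $y$ on $p$. By (1), $D(c)=D(y)$.

Put $Z=D(y)\cap(U\cup\{y\})$. Walking from $y$ along $p$ in the two directions, let $w,w'$ be the first vertices that are endpoints of $p$ or lie outside $Z$. The segment from $w$ to $y$ is a collider path of $G_1$ with interior in $D(y)$. Since it is not bad, $w$ is adjacent to $y$.

In $M$ this edge has an arrowhead at $y$. Otherwise all of $Z$ would be below $w$, and the neighbour of $w$ on the segment would not be a collider on $p$. If $w\notin Z$, the edge also has an arrowhead at $w$. The same statements hold for $w'$. Replacing the segment from $w$ to $w'$ by $w,y,w'$ therefore gives a bad path. By minimality, $w,w'$ are the neighbours of $y$ on $p$.

Say $w=c$. Since $c\in Z$, it is an endpoint of $p$. In the member $M_\sigma$, the path $c,y,w'$ is a collider path with $y\preceq c$. Hence $c$ and $w'$ are adjacent. So $w'$ is not the other endpoint, and thus $w'\notin Z$. Everything below $c$ in $M$ lies in $Z$, so the edge between $c$ and $w'$ has an arrowhead at $w'$. Omitting $y$ now gives a shorter bad path, a contradiction. ∎

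## Appendix C: Proofs of the theorems

Let $G^\circ$ be an acceptable MAG that entails the final record. We shall show that after every stage the record is realized by the truncation of $G^\circ$ to the sets handled so far. This is trivial before the first stage.

Fix a stage $S$, and let $\mathcal C'$ be the family of earlier sets. Both $\mathcal C'$ and $\mathcal C'\cup\{S\}$ are closed under subsets. Put
$$G_0=G^\circ_{\mathcal C'},\qquad G=G^\circ_{\mathcal C'\cup\{S\}},$$
and assume that $G_0$ realizes the record at the start of the stage. By Lemma 1, $G$ is acceptable and entails every statement recorded up to the end of the stage. It is a subgraph of $G_0$ with the same ancestor relation.

Call a pair *new* if it is adjacent in $G_0$ but not in $G$. In $G$, a new pair is separated by $S$ and by no proper subset of $S$. Proposition 2 gives
$$S\subseteq\mathrm{An}_G(u,v)\quad\text{for every new pair }\{u,v\}.\tag{2}$$

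Call the row of $y$ *regular* if, when it starts, two conditions hold. First, the pairs recorded during this stage are exactly the new pairs within $U$. Second, $\mathbf J(H_*)\subseteq\mathbf J(G)$. Put $X_G=\{u\in U:\{u,y\}\text{ is new}\}$.

**Lemma 7.** *In a regular row, consider a trial with $X\cup\{x\}\subseteq X_G$. Then $X'\subseteq X_G$, and the proposed record has a realization $H'$ with $\mathbf J(H')\subseteq\mathbf J(G)$. In particular, the trial succeeds.*

*Proof.* **Step 1: a realization of $\rho_*$ close to $G$.** Apply Lemma 6 to $G_0$, $\sigma$ and the set $\mathrm{An}_G(S\cup\{y\})$. From the resulting member delete the edges of the new pairs within $U$. Call the result $M_1$.

The set $U$ contains $S$ and is ancestral in $M_1$, and $M_1$ agrees with $G$ on $U$. An m-connecting path of $M_1$ given $S$ between vertices of $U$ thus lies in $U$ and is m-connecting in $G$. So $M_1$ entails the statements recorded in this stage. It entails the earlier ones because it is a subgraph of a MAG equivalent to $G_0$. Hence $M_1$ realizes $\rho_*$ and is equivalent to $H_*$. Together with regularity, this shows that for $u,v\in U\setminus S$,
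$$u\perp_{H_*}v\mid S\iff u\perp_G v\mid S.\tag{3}$$

**Step 2: the separation holds in $G$.** We have $X_G\perp_G y\mid S$. By Proposition 1, the set $A=\mathrm{An}_G(X_G\cup S\cup\{y\})$ has a partition $L_G,S,R_G$ with $X_G\subseteq L_G$, $y\in R_G$ and $L_G\perp_G R_G\mid S$.

The set $A\cap(U\cup\{y\})$ is ancestral in $M_1$, so it contains $T$. By (3), no link used in the trial joins $L_G$ to $R_G$. Therefore $L\subseteq L_G$. It follows that $L\perp_G y\mid S$, and so $X'\subseteq X_G$. Put $R=T\setminus(L\cup S)$. Since no link joins $L$ to $R\setminus\{y\}$, (3) gives
$$L\perp_G R\mid S.\tag{4}$$

**Step 3: the realization.** Work in the class of $H_*$. By Lemma 5(a), there is an admissible order $\tau$ that begins with $T$, listed as in a topological order of $M_1$. Put $M=M_\tau$. Then $T$ is ancestral in $M$. Every directed edge of $M_1$ within $T$ is a directed edge of $M$, so every arrowhead of $M$ within $T$ is present in $M_1$.

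Let $H'$ be $M$ with the edges between $X'$ and $y$ deleted. Suppose $H'$ has a bridge for $L,S,R$. It is also a bridge in $M_1$. Within $T$, the only adjacencies of $M_1$ missing from $G$ join $X_G$ to $y$. Such an edge has no endpoint in $S$, so it could only be the whole bridge. But then it joins $L$ to $y$ and has been deleted. Thus the bridge uses only adjacencies of $G$. Its interior avoids $y$, so by the last assertion of Lemma 6 it is a bridge in $G$. This contradicts (4).

By Proposition 1,
$$L\perp_{H'}R\mid S.\tag{5}$$
Hence $H'$ realizes the proposed record.

**Step 4: the realization entails no more than $G$.** Let $x'\in X'$ and $s\in S$. By (2), $G$ has a directed path from $s$ to $\{x',y\}$. Take a shortest one. If $a\to z\to b$ occurs on it, then $a,b$ are non-adjacent in $G$. If also $z\notin S$, the pair $\{a,b\}$ is not new, since $S$ does not separate it. Then $z$ is an unshielded non-collider in $G_0$.

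By Lemma 5(c) for the class of $G_0$, the path lies in $U\cup\{y\}$. It can contain $y$ only as its last vertex, so it is a directed path of $M_1$. Now take a shortest directed path of $M_1$ from $s$ to $\{x',y\}$. Its interior vertices are unshielded non-colliders. By Lemma 5(c) for the class of $H_*$, it lies in $T$, and so it is directed in $M$.

We conclude that $S\subseteq\mathrm{An}_M(x',y)\subseteq T$. By (4), (5) and Proposition 2, the set $\mathrm{An}_M(x',y)\setminus\{x',y\}$ separates $x',y$ in both $G$ and $H'$. Since $\mathbf J(M)=\mathbf J(H_*)\subseteq\mathbf J(G)$, Lemma 2 gives $\mathbf J(H')\subseteq\mathbf J(G)$. ∎

**Lemma 8.** *$G$ realizes the record at the end of the stage.*

*Proof.* Let $U_0$ be the shortest initial segment of $\sigma$ containing $S$. We first show that it contains no new pair. This is clear if $S=\emptyset$. Otherwise let $s\in S$ be the last vertex of $U_0$. Choose a descendant $s'\in S$ of $s$ in $G$ that has no proper descendant in $S$.

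If $U_0$ contained a new pair, then by (2) one of its vertices $u\notin S$ would be a descendant of $s'$. Then $s\preceq u$ and $u$ precedes $s$, so $D(u)=D(s)$ by (1). Hence $u$ preceded $s$ before the sorting in S1. Therefore
$$u\in\mathrm{hull}_{G_0}(S)\subseteq\mathrm{An}_G(S),$$
contrary to the choice of $s'$.

Since also $\mathbf J(G_0)\subseteq\mathbf J(G)$, the first row is regular. Consider any regular row. Because $G$ entails every statement recorded in it, $X\subseteq X_G$ throughout, and a trial can succeed only if $x\in X_G$. By Lemma 7, every trial with $x\in X_G$ does succeed and preserves $\mathbf J(H)\subseteq\mathbf J(G)$. The row thus ends with $X=X_G$, and the next row is regular.

At the end of the stage, the recorded pairs are exactly the non-adjacent pairs of $G$, and $G$ entails the record. ∎

**Proof of Theorem 1.** (a) By Lemma 8 and induction, every acceptable MAG $G^\circ$ that entails the final record has a truncation $G^\circ_{\mathcal C}$ that realizes it. By Proposition 3 and Lemma 1, $\mathbf J_{\mathcal C}(G^\circ)=\mathbf J_{\mathcal C}(H)$. Any acceptable SMCM that entails $\mathbf J_{\mathcal C}(H)$ is equivalent to such a MAG. So $H$ is $\mathcal C$-minimal.

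The stages with $|S|\le k$ form a run of the algorithm on $\mathcal C_k$. Thus all acceptable graphs that entail the record of this shorter run have the same $\mathbf J_{\mathcal C_k}$. These graphs include $H$ and every acceptable graph that entails $\mathbf J_{\mathcal C_k}(H)$. So $H$ is $\mathcal C_k$-minimal.

(b) Each test gives rise to at most one trial. A trial consults the criterion at most once. Trials and step S1 take polynomial time by Proposition 3 and Lemma 5, and there are at most $N+n+1$ stages. The Markov criterion is evaluated by at most $N$ separation checks.

(c) For a test $t=\langle x,y\mid S\rangle$, order the vertices as $S$, $x$, $y$, and then the rest. The complete DAG on this order with $x\to y$ removed entails $t$ and nothing else. Run the given algorithm on the criterion "$\mathbf J(G)=\emptyset$". If it submits no graph with $\mathbf J(G)=\{t\}$, it gives the same output on the criterion "$\mathbf J(G)\subseteq\{t\}$". There that output is not $\mathcal C$-minimal. So it makes a separate consultation for each test. ∎

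**Proof of Theorem 2.** We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a family of triples $e\subseteq\{1,\dots,r\}$. A solution is a set $\pi$ that meets each triple exactly once.

Take variables $z_i,p_i$ for each $i$, a variable $c_e$ for each triple, and a variable $y$. Let $n$ be their number. Give each $z_i$ variance $1$ and every other variable variance $2n^2$. The nonzero off-diagonal covariances are
$$\Sigma_{yz_i}=\Sigma_{p_iz_i}=\Sigma_{yc_e}=1,\qquad \Sigma_{yp_i}=2,\qquad \Sigma_{c_ez_i}=1\quad(i\in e).$$
The Schur complement of the $z$-block is strictly diagonally dominant with positive diagonal, so $\Sigma$ is positive definite.

The statement $\langle u,v\mid w\rangle$ holds exactly when $\Sigma_{uv}\Sigma_{ww}=\Sigma_{uw}\Sigma_{wv}$. Hence $\mathbf I$ has two parts:

* the *plain* statements, namely $\langle u,v\mid\emptyset\rangle$ with $\Sigma_{uv}=0$, and $\langle u,v\mid w\rangle$ with $\Sigma_{uv}=\Sigma_{uw}\Sigma_{wv}=0$;
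* the *special* statements $\langle y,c_e\mid z_i\rangle$ with $i\in e$.

Let $G$ be any Markov SMCM, and let $M$ be the truncation of its MAG. In $M$, the vertex $z_i$ is adjacent to $y$, to $p_i$, and to each $c_e$ with $i\in e$. By Proposition 3, $G$ entails at most one special statement per triple.

Call $G$ *complete for $\mathbf I$* if it separates, by a set in $\mathcal C$, every pair that occurs in $\mathbf I$. Suppose it is. For $i\in e$, the variables $p_i,c_e$ are dependent given $z_i$, so their separating set omits $z_i$. Thus the edge of $M$ between $c_e$ and $z_i$ has an arrowhead at $z_i$. Consequently $z_i$ is a non-collider between $c_e$ and $y$ exactly when $z_i\to y$. The separating set of $y,c_e$ contains exactly one $z_i$ with $i\in e$. So $\{i:z_i\to y\text{ in }M\}$ is a solution.

Conversely, let $\pi$ be a solution. Define $G_\pi$ by $z_i\to y$ for $i\in\pi$ and $z_i\leftrightarrow y$ otherwise. Add the edges $y\leftrightarrow p_i$, $p_i\leftrightarrow z_i$, and $c_e\leftrightarrow z_i$ for $i\in e$. The error $y-\sum_{i\in\pi}z_i$ is uncorrelated with each $c_e$ and with each $z_i$ for $i\in\pi$. So the distribution is represented on $G_\pi$, which is Markov by Proposition 4.

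All directed edges of $G_\pi$ point into $y$, so $G_\pi$ entails every marginal independence. By Proposition 2 it then entails all plain statements. If $\pi\cap e=\{i\}$, the only edges at $c_e$ or $z_i$ within $\mathrm{An}(y,c_e)$ are $c_e\leftrightarrow z_i\to y$. So $G_\pi$ entails $\langle y,c_e\mid z_i\rangle$.

Thus $G_\pi$ is complete for $\mathbf I$, and it entails all plain statements and one special statement per triple. No Markov SMCM can separate more pairs or entail more tests. When a solution exists, a Markov SMCM satisfying any of the three assumptions therefore exists and must be complete for $\mathbf I$. When none exists, no Markov SMCM is complete for $\mathbf I$. Both properties can be checked in polynomial time, so a polynomial-time search algorithm would decide the instance. ∎
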